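\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{The Shortest Secret Key for Invisible Flow Fingerprinting, and a Threshold at $T^3/\log^2T$ Poisson Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow fingerprinting links the input and output flows of an anonymity network by embedding identifiers in packet timings. Alice may delay the packets of $M$ input flows, Bob observes the output flows, and Willie, who observes the packets that Alice releases, must not notice. For equal-rate Poisson flows and parallel $M/M/1$ queues with interfering traffic, Soltani, Goeckel, Towsley, and Houmansadr trace on the order of $T/\log T$ flows in time $T$ using a secret real-valued codebook. We determine how long the shared secret must be in this model when the queues are uniformly stable, their service rates are bounded, and Alice has private randomness. Suppose that Willie's error probability must be at least $1/2-\epsilon$ and that each flow may be mislabeled with probability $\zeta$, where $\epsilon,\zeta>0$ are fixed and $2\epsilon+\zeta<1$. As $T,M\to\infty$, the shortest key has $(1-\frac{\zeta}{1-2\epsilon}+o(1))M\log M$ nats if and only if $M=o(T^3/\log^2T)$. Once $M$ reaches the order $T^3/\log^2T$, every scheme needs a strictly larger constant. The construction requires neither Poisson traffic nor a queueing model: it applies to renewal flows whose gaps have a density and a finite mean, on any independent lossless links with tight delays. On such links, Pareto traffic of index $\alpha\in(1,2)$ allows the same key length to serve $T^{2+2/\alpha-o(1)}$ flows.
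\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{nonymity} networks hide who is talking to whom, but they largely preserve the timing of packets. An analyst who perturbs the timing of a flow at the entrance can therefore recognize the flow at the exit. This is useful for tracing attackers and dangerous for legitimate users, so both sides need to know what it costs to do it without being noticed.

Many timing marks have been proposed. Wang and Reeves~\cite{wang} use inter-packet delays to trace stepping stones. Rezaei and Houmansadr~\cite{tagit} move packets into secret intervals to embed a multi-bit fingerprint. Cao et al.~\cite{cao} determine when the buffer of a delay-only quantizing embedder is stable. Among timing channels that imitate normal traffic, Sellke et al.~\cite{sellke} obtain computational indistinguishability, Ezzeddine and Moulin~\cite{ezz} preserve the traffic law by using a queue as the encoder, and Soltani et al.~\cite{poisson,renewal} first build a backlog and then release packets according to a secret random codeword.

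The closest work is that of Soltani, Goeckel, Towsley, and Houmansadr~\cite{conf,source}, who apply the last method to fingerprinting. Their main theorem~\cite[Theorem 1]{source} states that on the order of $T/\log T$ Poisson flows can all be traced invisibly through parallel $M/M/1$ queues in time $T$. To our knowledge this is the best published guarantee for that problem. It assumes that Alice and Bob secretly share one real-valued sample path per flow, and it places no bound on the size of this secret. Mukherjee and Ulukus~\cite{mu} do account for the key in covert communication through queues. In their model, however, the sender creates her own packets and the warden listens through a queue, and their key rate diverges as that queue becomes fast. In fingerprinting the warden sees the timings exactly.

We ask how short the key can be, and how many flows the shortest key can serve. Let $k^*(T,M)$ be the least key length for $M$ flows, let $\epsilon$ and $\zeta$ be the invisibility and reliability parameters, and put $\kappa=1-\zeta/(1-2\epsilon)\in(0,1)$. For the model of~\cite[Theorem 1]{source}, with uniformly stable queues of bounded service rate and $M\to\infty$, our main result (Theorem~\ref{th:main}) is
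\begin{equation}\label{eq:main}
k^*(T,M)=(\kappa+o(1))\,M\log M
\quad\Longleftrightarrow\quad
M=o\!\left(T^3/\log^2T\right).
\end{equation}
Relative to~\cite{source}, the contributions are these:
\begin{itemize}
\item We trace any $M=o(T^3/\log^2T)$ flows with a finite key that is optimal up to a factor $1+o(1)$. The construction works for all renewal flows whose gaps have a density and a finite mean, on independent lossless links with tight delays (Theorem~\ref{th:ach}).
\item We prove a converse for all causal delay-only schemes, including those that encode and decode the flows jointly. For Poisson flows and $M/M/1$ queues, it shows that the queueing noise forces a strictly longer key once $M$ is of order $T^3/\log^2T$ (Theorem~\ref{th:conv}).
\item We show that Pareto traffic of infinite variance, on links with tight delays, allows polynomially more than $T^3$ flows at the same key length (Theorem~\ref{th:pareto}).
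\end{itemize}

Section~\ref{sec:model} gives the model and the metrics. Section~\ref{sec:ach} contains the construction, Section~\ref{sec:conv} the converse, and Section~\ref{sec:pareto} the extension to heavy tails. Discussion, future work, and conclusions follow in Sections~\ref{sec:disc}--\ref{sec:con}.

\section{System Model, Definitions, and Metrics}\label{sec:model}
\subsection{System Model}
The $M$ input flows are independent renewal processes started at time $0$. Their gaps (inter-packet delays) have a density $f$, which vanishes on $(-\infty,0]$, and a finite mean $1/\lambda$. By time $t$, Alice has received $A_i(t)$ packets of flow $i$ and has released the first $X_i(t)\le A_i(t)$ of them. Her decisions at time $t$ may depend on all arrivals up to $t$, on private randomness, and on a key $K$ shared with Bob. The key is uniform on a finite set $\mathcal K$ and independent of the arrivals. The scheme, including any codebook, is public. Willie observes $X=(X_1,\dots,X_M)$ on $[0,T]$.

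The network causally turns $X_i$ into a flow $Y_i$. Its randomness is independent across links and independent of the key, the arrivals, and Alice's randomness. Flow $Y_i$ appears on output link $\Pi(i)$, where $\Pi$ is a uniform permutation independent of everything else. Bob observes all output links on $[0,T]$ and labels each with an input index. We write $x_{i,l}$ and $y_{i,l}$ for the $l$th points of $X_i$ and $Y_i$.

We use two settings.
\begin{enumerate}
\item \emph{Setting 1} (as in~\cite{source}). The flows are Poisson. Link $i$ is a first-in first-out (FIFO) queue with exponential service of rate $\mu_i$, shared by the main flow $X_i$ and interfering Poisson traffic of rate $\lambda_i'\ge0$. At time $0$ it is in its equilibrium without fingerprinting, and $Y_i$ counts the departures of the main flow. We assume $\mu_i\le\bar\mu$ and $\mu_i-\lambda-\lambda_i'\ge s_0$ for constants $\bar\mu,s_0>0$.
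\item \emph{Setting R} (renewal flows, general links). The density $f$ is arbitrary. The links are only required to have \emph{tight delays}: for every $\delta>0$ there is a $y_0$ such that, when $X=A$,
\begin{equation}\label{eq:tight}
\PP(|y_{i,l}-x_{i,l}|>y_0)\le\delta\qquad\text{for all }i,l,M,T.
\end{equation}
\end{enumerate}
Setting R permits correlated delays and reordering. It includes Setting~1 (Appendix~\ref{ap:tight}).

\subsection{Definitions}
Under $H_0$ Alice does nothing, so that $X=A$, and under $H_1$ she runs her scheme. We denote the two laws by $\PP_0$ and $\PP_1$. The metrics are those of~\cite{source}.

\begin{definition}(Invisibility) A scheme is $\epsilon$-\emph{invisible} if, for every test of Willie, the average of the false alarm and missed detection probabilities is at least $1/2-\epsilon$. Equivalently, the two laws of his observation are within total variation distance $\TV\le2\epsilon$.
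\end{definition}
\begin{definition}(Reliability) A scheme is $\zeta$-\emph{reliable} if, for every $i$, Bob gives link $\Pi(i)$ the label $i$ with $\PP_1$-probability at least $1-\zeta$.
\end{definition}
\begin{definition}(Key length) The key length is $k=\log|\mathcal K|$. We let $k^*(T,M)$ be its least value over $\epsilon$-invisible, $\zeta$-reliable schemes, with $k^*=\infty$ if there is no such scheme.
\end{definition}

Logarithms are natural unless a base is shown. Throughout, $\epsilon,\zeta>0$ are fixed with $2\epsilon+\zeta<1$, and $M=M(T)\to\infty$ as $T\to\infty$. We set
\[
\kappa=1-\frac{\zeta}{1-2\epsilon},\qquad \tau=\frac{M\log^2M}{T^3}.
\]
Note that $\tau\to0$ if and only if $M=o(T^3/\log^2T)$.

\section{Scenario 1: The Number of Flows Is Below the Threshold, Setting R}\label{sec:ach}
Two things must be economized. The first is the key, which has to hide everything that Willie could learn about the fingerprints. Alice therefore encodes a bit only in whether a long run of packets is slow or fast, and Bob reads such a bit almost as well as Willie does. The second is the total backlog, which Willie can estimate by counting packets. Alice therefore works on each flow only for a short period, at a secret position.

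\begin{theorem}\label{th:ach}
Consider Setting R. For every $\eta>0$ there is a $\tau_\eta>0$ such that, if $\tau\le\tau_\eta$, then
\[
k^*(T,M)\le(\kappa+\eta)M\log M
\]
for all large $T$. The scheme delays no packet by more than a constant that does not depend on $T$ or $M$.
\end{theorem}

\begin{proof}
\textbf{Construction}: We may assume $\log M=O(\log T)$. Choose $q\in(\kappa,1)$ and $\xi>1$ with $q\xi<\kappa+\eta$. Since $(1-2\epsilon)(1-\kappa)=\zeta$, we can choose $\sigma\in(0,2\epsilon)$, then $\gamma\in(0,\frac12)$, and then $\theta\in(0,\frac12)$ so that
\begin{equation}\label{eq:par}
\xi(1-H_{\mathrm b}(\gamma))>1,\qquad (1-\sigma)(1-q)+4\theta/\gamma<\zeta,
\end{equation}
where $H_{\mathrm b}$ is the binary entropy in bits. Take $y_0$ from~\eqref{eq:tight} with $\delta=\theta^5/64$. A sum of $L$ i.i.d.\ nondegenerate variables lies in an interval of fixed length with probability $O(L^{-1/2})$, uniformly in the position of the interval~\cite[Ch.~III]{petrov}. Hence we can fix $L$ so that a sum of $L$ gaps is within $2y_0$ of its median $\bar s$ with probability at most $\theta^5/64$. Put
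\[
R=\frac{4L}{\lambda\theta},\qquad \pi=\theta\,\delta_0+(1-\theta)\,\mathrm{Unif}(0,R].
\]

\emph{Steps.} Let $D$ be the delay that Alice gave to the previous packet of a flow; initially $D=0$. If she turns the next input gap $G$ into an output gap $G'>0$, the new delay is $D'=D+G'-G$. This can be done causally whenever $D'\ge0$. She uses two kinds of steps, both of which keep the delay in $[0,R]$.
\begin{itemize}
\item \emph{Mixing step.} She draws $d\sim\pi$ and accepts $G'=G+d-D$ with probability $\min\{1,f(G+d-D)/f(G)\}$.
\item \emph{Writing step with proposal $V$.} She accepts $G'=V$ if both $D$ and $D+V-G$ lie in $(0,R]$.
\end{itemize}
After a rejection, $G'=G$. These are Metropolis moves~\cite{metro}, in which the delay plays the part of Creutz's energy reservoir~\cite{creutz}. Appendix~\ref{ap:steps} proves the following.

\begin{fact}\label{f:steps}
(a) If $(D,G,V)\sim\pi\otimes f\otimes f$, either step gives $(D',G')\sim\pi\otimes f$. (b) There is a constant $L'$ such that, from any initial delay in $[0,R]$, the law of the delay after $L'$ mixing steps is at least $(1-\theta)\pi$.
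\end{fact}

A \emph{cell} consists of $L'$ mixing steps, $L$ writing steps, and $L'$ more mixing steps. To write a bit in a cell, Alice privately draws the proposals $V_1,\dots,V_L$ from $f^{\otimes L}$, conditioned on $\one\{\sum_lV_l>\bar s\}$ being equal to the bit. For a uniform bit the proposals are i.i.d.\ with density $f$. A \emph{frame} consists of $n=\lceil\xi\log_2M\rceil$ cells.

\emph{Phases.} As in~\cite{source}, there are two phases. Phase~1 consists of the first $n_1=\lfloor\lambda T/4\rfloor$ packets of a flow. Phase~2 consists of the next $F=\lfloor n_1/(n(L+2L'))\rfloor$ frames. A \emph{fingerprint} is a pair $(j,\beta)\in\{1,\dots,F\}\times\{0,1\}^n$. Put
\[
p=q/F,\qquad p_0=p(1-\theta)/\theta=O(\log M/T).
\]
\begin{itemize}
\item A flow with fingerprint $(j,\beta)$ is left alone until frame $j$. Then it \emph{wakes}, and Alice writes $\beta$ in that frame.
\item A flow without a fingerprint is privately made a \emph{decoy} with probability $p_0/(1-q)$, and is otherwise left alone. For a decoy, Alice draws $d\sim\mathrm{Unif}(0,R]$ and builds up the delay $d$ during Phase~1. The decoy wakes at frame~1.
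\item An awake flow stays awake until a frame ends with $D=0$ or frame $F$ ends. Outside the frame of its fingerprint, if it has one, Alice writes private uniform bits. Afterwards its gaps pass unchanged.
\end{itemize}
The buffering rule for decoys is given in Appendix~\ref{ap:buffer}. It may give up, in which case all later gaps pass unchanged. Let $P_0$ be the law of one unmodified sequence of gaps, let $\|\cdot\|$ be the norm of $L^2(P_0)$, and let $\ell_d$ be the $P_0$-density of the Phase~1 output on the event of success. The rule satisfies
\begin{equation}\label{eq:buffer}
\chi:=\sup_d\|\ell_d-1\|=O(T^{-1/2}),\qquad
\varphi:=\sup_d(1-\EE_0\ell_d)=e^{-\Omega(T)}.
\end{equation}

\emph{Codebook.} Let $|\mathcal K|=\lfloor e^{(\kappa+\eta)M\log M}\rfloor$. For each key value, draw two independent lists $W$ and $\widetilde W$, each with $M$ independent entries. Entry $W_i$ is a uniform fingerprint with probability $q$ and is blank otherwise. Entry $\widetilde W_i$ is always a uniform fingerprint. The draws for different key values are independent, and all lists are published. Alice takes the two lists selected by $K$ and tosses one private coin. With probability $1-\sigma$ she treats every flow $i$ according to $W_i$, and otherwise according to $\widetilde W_i$.

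\emph{Decoder.} Consider a cell whose last writing step handles packet $e$. Bob reads the bit $\one\{y_e-y_{e-L}>\bar s\}$, or $0$ if $y_e>T$. A flow \emph{matches} $(j,\beta)$ if the bits read in frame $j$ differ from $\beta$ in at most $\gamma n$ places. Bob labels a flow with the least $i$ for which it matches $W_i$ or $\widetilde W_i$, and arbitrarily if there is none.

\textbf{Analysis}: (\emph{Invisibility}) Let $P$ be the output law of one flow treated according to $W_i$, averaged over $W_i$. First consider an ideal system, in which a decoy receives its delay $d$ without any change to its Phase~1 gaps. We claim that at the start of each frame, on the event that the flow is awake,
\begin{equation}\label{eq:inv}
(\text{earlier output gaps},\,D)\quad\text{has the law}\quad (p/\theta)\,P_0\otimes\pi .
\end{equation}
At frame~1, fingerprints with $j=1$ contribute $pP_0\otimes\delta_0$ and decoys contribute $p_0P_0\otimes\mathrm{Unif}(0,R]$, which gives~\eqref{eq:inv}. All written bits are independent and uniform, so by Fact~\ref{f:steps}(a) a frame preserves~\eqref{eq:inv}. At the end of frame $j<F$, the part $pP_0\otimes\delta_0$ stops. It is replaced by the flows that wake at frame $j+1$, which are still untouched and contribute exactly $pP_0\otimes\delta_0$. The claim follows by induction.

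Consequently, the flows whose last awake frame is $j$ contribute $pP_0$ to the law of the whole output if $j<F$, and $(p/\theta)P_0$ if $j=F$. Flows that never wake also contribute a multiple of $P_0$. The ideal output law is therefore exactly $P_0$.

Let $h_j$ be the $P_0$-density of the output given a fingerprint in frame $j$, averaged over $\beta$. Let $h_*$ be the density for an ideal decoy. Split either density according to the number $s$ of awake frames. By the preceding paragraph, each part is at most $(p/\theta)/\min\{p,p_0\}=1/\theta$ pointwise. By Fact~\ref{f:steps}(b), every frame ends with $D=0$ with conditional probability at least $\theta(1-\theta)\ge\theta/2$, so part $s$ has mass at most $(1-\theta/2)^{s-1}$. Thus
\begin{equation}\label{eq:l2}
\|h_j\|,\ \|h_*\|\le\sum_{s\ge1}\theta^{-1/2}(1-\theta/2)^{(s-1)/2}\le4\theta^{-3/2}.
\end{equation}

Now return to the real system. With uniform bits, each output gap has conditional density at most $2f$, and only finitely many gaps are changed. Hence $P$ has a $P_0$-density $\bar h$, and the gaps after Phase~1 of a decoy with delay $d$ have a density $\psi_d$. Let $h\le\bar h$ be the output density on the event that Alice does not give up. Comparison with the ideal system gives
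\[
h-1=\frac{p_0}{R}\int_0^R(\ell_d-1)\psi_d\,\dd d,\qquad h_*=\frac1R\int_0^R\psi_d\,\dd d .
\]
The factors $\ell_d$ and $\psi_d$ involve disjoint sets of gaps, and $\psi_d\ge0$. Therefore
\[
\|h-1\|^2=\frac{p_0^2}{R^2}\iint\EE_0[(\ell_d-1)(\ell_{d'}-1)]\,\EE_0[\psi_d\psi_{d'}]\,\dd d\,\dd d'\le p_0^2\chi^2\|h_*\|^2 .
\]
Since $\sqrt h\ge1+\frac12(h-1)-\frac12(h-1)^2$, the Hellinger affinity $\rho=\EE_0\sqrt{\bar h}$ satisfies $2(1-\rho)\le\varphi+\|h-1\|^2$. It follows that, for a constant $C$,
\begin{equation}\label{eq:tv}
\TV(P^{\otimes M},P_0^{\otimes M})^2\le1-\rho^{2M}\le2M(1-\rho)\le M\varphi+C\,\frac{M\chi^2\log^2M}{T^2}.
\end{equation}

(\emph{Key length}) Let $\widehat P$ be the law of $X$ when Alice uses the lists $W$, for a fixed codebook and a uniform key. We compare it with $P^{\otimes M}$ by soft covering~\cite{hv,cuff}, as is customary in covert communication~\cite{bloch,mu}. For a random list and its output, let $\imath_i=\log\frac{\dd P_{X_i|W_i}}{\dd P}(X_i)$. For every $t$ (Appendix~\ref{ap:soft}),
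\begin{equation}\label{eq:soft}
\EE\,\TV(\widehat P,P^{\otimes M})\le\PP\Big(\sum_i\imath_i>t\Big)+\frac12\sqrt{e^t/|\mathcal K|}.
\end{equation}
Put $\Phi_i=1/(1-q)$ if $W_i$ is blank, and $\Phi_i=(h_j/\bar h)(X_i)$ if $W_i=(j,\beta)$. Conditioning on $\beta$ multiplies a density by at most $2^n$, so
\[
\imath_i\le n\log2\cdot\one\{W_i\text{ is not blank}\}+\log\Phi_i .
\]
Given frame $j$, the mean of $h_j(X_i)$ is $\|h_j\|^2$. Also $\EE[1/\bar h(X_i)]\le1$. By the Cauchy--Schwarz inequality and~\eqref{eq:l2}, $\EE\Phi_i^{1/2}\le C_1:=1+4\theta^{-3/2}$. Markov's inequality now gives $\sum_i\log\Phi_i\le2M(1+\log C_1)$ with probability at least $1-e^{-M}$. The number of entries that are not blank is $(q+o(1))M$ in probability. Hence $\sum_i\imath_i\le(q\xi+o(1))M\log M$ with probability tending to one. Taking $t=\frac12(q\xi+\kappa+\eta)M\log M$ in~\eqref{eq:soft} yields
\begin{equation}\label{eq:cover}
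\EE\,\TV(\widehat P,P^{\otimes M})\to0 .
\end{equation}

(\emph{Reliability}) Consider a flow with fingerprint $(j,\beta)$, where $\beta$ is uniform, and a cell of frame $j$. The delay $D$ at the start of the writing steps is independent of their gaps $G_l$ and proposals $V_l$. By Fact~\ref{f:steps}(b), its law is at least $(1-2\theta)\mathrm{Unif}(0,R]$. With $Z=\sum_{l\le L}(G_l+V_l)$, all proposals are accepted if $Z<D<R-Z$. This fails with probability at most $2\theta+2\EE Z/R=3\theta$.

When all proposals are accepted, Bob reads the correct bit unless one of the following occurs:
\[
|y_e-x_e|>y_0,\quad |y_{e-L}-x_{e-L}|>y_0,\quad |x_e-x_{e-L}-\bar s|\le2y_0,\quad x_e>T-y_0 .
\]
For an unmodified flow and large $T$, each of these events has probability at most $\theta^5/64$. For the last one this follows from $e\le\lambda T/2$ and the law of large numbers. By Cauchy--Schwarz and~\eqref{eq:l2}, their union has probability at most $\|h_j\|\sqrt{\theta^5/16}\le\theta$ for the fingerprinted flow. Each bit is thus wrong with probability at most $4\theta$. By Markov's inequality, the flow fails to match its own fingerprint with probability at most $4\theta/\gamma$.

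The fingerprints with index $i'\ne i$ are independent of $Y_i$. Hence $Y_i$ matches one of them with probability at most $2M\,2^{-n(1-H_{\mathrm b}(\gamma))}$, which tends to zero by~\eqref{eq:par}. Averaged over the codebook, the failure probability of flow $i$ is therefore at most
\[
(1-\sigma)(1-q)+4\theta/\gamma+o(1)\le\zeta-\delta_1
\]
for a constant $\delta_1>0$, uniformly in $i$. As a function of the codebook, this failure probability is an average of $|\mathcal K|$ i.i.d.\ variables in $[0,1]$. By Hoeffding's inequality, the codebook is $\zeta$-reliable with probability at least $1-Me^{-2\delta_1^2|\mathcal K|}\to1$.

(\emph{Number of flows}) By~\eqref{eq:cover}, we can fix a $\zeta$-reliable codebook with $\TV(\widehat P,P^{\otimes M})=o(1)$. The lists $\widetilde W$ are used with probability $\sigma$. By~\eqref{eq:buffer} and~\eqref{eq:tv}, the two laws seen by Willie are within distance
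\[
\sigma+\sqrt{C_2\tau}+o(1)
\]
for a constant $C_2$. Any $\tau_\eta>0$ with $\sqrt{C_2\tau_\eta}<2\epsilon-\sigma$ completes the proof.
\end{proof}

\section{Scenario 2: The Number of Flows Is Arbitrary, Setting 1}\label{sec:conv}
We now bound the key of an arbitrary scheme from below. Bob needs about $\log M$ nats for each flow that he labels correctly, and Willie could extract the same information by trying every key. This gives a first bound in the spirit of Shannon's~\cite{shannon}. The key must also hide whatever information the queues destroy before it reaches Bob. We show that this loss can be small only if Alice adds much delay, and that invisibility limits her delay.

\begin{theorem}\label{th:conv}
(a) In Setting~1, and in Setting R when all links have the same law, $k^*(T,M)\ge(\kappa-o(1))M\log M$.

(b) In Setting~1 there is a $c>0$, depending only on $\lambda,\bar\mu,\epsilon,\zeta$, such that
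\[
k^*(T,M)\ge\big(\kappa+c\min\{\tau,1\}-o(1)\big)M\log M .
\]
\end{theorem}

The proof uses three standard facts.
\begin{itemize}
\item[(R)] Under $\PP_0$ in Setting~1, the time reversal of each queue is a stationary queue with the same parameters. Its main and interfering arrivals are the reversed main and interfering departures~\cite{burke,kelly}. Indeed, the queue length is reversible, reversal preserves the FIFO pairing of arrivals with departures, and the class labels are i.i.d. In particular, the $Y_i$ are i.i.d.\ Poisson processes.
\item[(L)] If counting processes $Y_i$ on $[0,T]$ have no common jumps and have bounded predictable intensities $\hat\lambda_i$ in their joint filtration, then their log-likelihood ratio against independent Poisson processes of rate $\lambda$ is $\sum_i\big[\int\log(\hat\lambda_i/\lambda)\,\dd Y_i-\int(\hat\lambda_i-\lambda)\,\dd t\big]$~\cite{jacod,bremaud}.
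\item[(E)] If counting processes $N_i$ have no common jumps and have intensities $r_i\le1$, then for predictable $|\phi_i|\le1$ and $0<s\le1$,
\[
\EE\exp\Big(s\sum_i\int\phi_i(\dd N_i-r_i\,\dd t)-s^2\sum_i\int\phi_i^2\,\dd t\Big)\le1 .
\]
This follows from the exponential martingale~\cite[Ch.~VI]{bremaud} and $e^v-1\le v+v^2$ for $|v|\le1$.
\end{itemize}
All integrals are over $[0,T]$ unless limits are shown.

\begin{proof}
Fix an $\epsilon$-invisible, $\zeta$-reliable scheme. Put $\omega=1-2\epsilon$ and $\bar k=k/(M\log M)$. Let $S$ be the number of correct labels, so that $\EE_1[1-S/M]\le\zeta$. Under $H_0$ we also draw a key and run Bob's decoder.

Let $\Lambda_X$ be the log-likelihood ratio of $X$ on $[0,T]$, given $K$, between $H_1$ and $H_0$. We set it to $+\infty$ on a $\PP_0$-null set carrying the singular parts. For every nonnegative function $Z$ of $K$, $\Pi$, $X$, and the randomness of the network and the decoder,
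\begin{equation}\label{eq:com}
\EE_1[Ze^{-\Lambda_X}]\le\EE_0Z .
\end{equation}

\textbf{Analysis}: (\emph{Reliability}) Under $H_0$ the $Y_i$ are i.i.d., so Bob's labels are independent of $\Pi$. Hence $\PP_0(S\ge s)\le\binom Ms\frac{(M-s)!}{M!}=\frac1{s!}$, and $\EE_0M^S\le e^M$. By~\eqref{eq:com} and Markov's inequality, with $\PP_1$-probability at least $1-e^{-M}$,
\begin{equation}\label{eq:SX}
S\log M\le\Lambda_X+2M .
\end{equation}

(\emph{Invisibility}) Let $\mathcal A$ be the set of $X$ for which the average of $e^{\Lambda_X}$ over all key values is at most $e^M$. Then $\PP_0(\mathcal A)\ge1-e^{-M}$. Willie can test for $\mathcal A$, so $\PP_1(\mathcal A)\ge\omega-e^{-M}$. On $\mathcal A$,
\begin{equation}\label{eq:Xk}
\Lambda_X\le k+M .
\end{equation}
Thus $S/M\le\bar k+3/\log M$ with probability at least $\omega-o(1)$. It follows that $\zeta\ge\omega(1-\bar k)^+-o(1)$, which proves (a).

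(\emph{Information lost in the queues}) Consider Setting~1. Change the unit of time so that $\bar\mu=1$; this affects only the constant $c$. In the filtration of the whole system, $Y_i$ has intensity $\mu_i\one\{\text{a main packet is in service}\}$. Given only $K$ and the past of $Y=(Y_1,\dots,Y_M)$, it therefore has a predictable $\PP_1$-intensity $\hat\lambda_i\in[0,1]$, which we regard as a function of $(t,K,Y)$. Let $\Lambda_Y$ be the log-likelihood ratio of $Y$ given $K$, and put
\[
u_i=\hat\lambda_i-\lambda,\qquad U=\sum_i\int u_i^2\,\dd t,\qquad \Gamma=\sum_i\int u_i(\dd Y_i-\lambda\,\dd t).
\]
By (L) and $\log(1+v)\le v$, we have $\lambda\Lambda_Y\le\Gamma$. The proof of~\eqref{eq:SX} applies to $Y$ as well, so with probability at least $1-e^{-M}$,
\begin{equation}\label{eq:SY}
S\log M\le\Lambda_Y+2M .
\end{equation}
Let $B_i=A_i-X_i\ge0$ be Alice's backlog, and define
\[
\mathcal D=\sum_i\Big(TB_i(T)+\int B_i\,\dd t\Big),\qquad \Delta=(\Lambda_X-\Lambda_Y)^++M .
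\]
We claim that for every $t_0\in[1,T]$, with $\PP_1$-probability at least $1-7e^{-M}$,
\begin{equation}\label{eq:loss}
\lambda\Lambda_Y\le292\,t_0^2\,\Delta+4\mathcal D/t_0 .
\end{equation}
Like the HWI inequality~\cite{ov}, this bounds information by its dissipation and a transport cost. We prove it by splitting $\Gamma$ into martingales that run in opposite directions of time.

Fix a queue and omit its index. Let $Q$ be the total number of packets in it, and put $I=\one\{Q>0\}$, $I_1=\one\{Q=1\}$, and $z=\mu I-\lambda-\lambda'$, so that $|z|\le1$. Let $N^{\mathrm a}$ and $N^{\mathrm d}$ count all arrivals and all departures, and let $Y'$ count the interfering departures. Let $N^{\uparrow}$ and $N^{\downarrow}$ count the upward and downward jumps of $I$. Finally, let $N^0=N^{\mathrm a}+B$, which is the sum of $A$ and the interfering arrivals. Smooth $u$ by
\[
w(t)=\frac1{t_0}\int_0^te^{-(t-v)/t_0}u(v)\,\dd v .
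\]
Then $u=t_0w'+w$, $|w|\le1$, and $|w'|\le2/t_0$. By Young's inequality, $\int w^2\le\int u^2$. Using $Y=N^{\mathrm d}-Y'$, integration by parts, and the definition of $N^0$, respectively, we obtain the pathwise identities
\begin{align*}
\int u(\dd Y-\lambda\,\dd t)&=\int u(\dd N^{\mathrm d}-\mu I\,\dd t)-\int u(\dd Y'-\lambda'\dd t)+t_0\!\int w'z\,\dd t+\int wz\,\dd t,\\
\int w'z\,\dd t&=\int\mu w(\dd N^{\downarrow}-\mu I_1\dd t)-\int\mu w(\dd N^{\uparrow}-\mu I_1\dd t)+w(T)z(T),\\
\int wz\,\dd t&=\int w\big(\dd N^0-(\lambda+\lambda')\dd t\big)-\int w(\dd N^{\mathrm a}-\mu I\,\dd t)-\int w\,\dd B .
\end{align*}
Sum each line over the queues, and let $s=1/(24t_0)$.

The first term on each right-hand side is a martingale integral under $\PP_1$, because Alice is causal and $u,w$ are predictable. By (E), each of these three sums is at most $sU+M/s\le sU+\Delta/s$, except with probability $e^{-M}$.

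For the second terms, work under $\PP_0$ and condition on $K$ and the entire path of $Y$. The integrands become deterministic. By (R), in reversed time $Y'$ is a Poisson arrival stream independent of $Y$. Likewise, $N^{\mathrm a}$ counts the departures of the reversed queue, and $N^{\uparrow}$ counts those that empty it. Their intensities in reversed time are $\lambda'$, $\mu I$, and $\mu I_1$. Hence, for each second term taken with its sign, the exponential $Z$ in (E) satisfies $\EE_0[Z\mid K,Y]\le1$. By~\eqref{eq:com},
\[
\EE_1\big[Ze^{\Lambda_Y-\Lambda_X}\big]\le\EE_0\big[Ze^{\Lambda_Y}\big]\le1 .
\]
Thus $\log Z\le\Delta$ except with $\PP_1$-probability $e^{-M}$, and then the corresponding sum is also at most $sU+\Delta/s$.

Integration by parts and $t_0\le T$ give $-\sum_i\int w_i\,\dd B_i\le2\mathcal D/t_0$. Combining the three lines,
\[
\Gamma\le6t_0(sU+\Delta/s)+t_0M+\frac{2\mathcal D}{t_0}=\frac U4+144t_0^2\Delta+t_0M+\frac{2\mathcal D}{t_0}.
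\]
Finally, $U-\Gamma=-\sum_i\int u_i(\dd Y_i-\hat\lambda_i\,\dd t)$. By (E) with parameter $1/2$, this is at most $U/2+2M$ except with probability $e^{-M}$, and then $U\le2\Gamma+4M$. Substituting and using $M\le\Delta$ gives $\Gamma\le292t_0^2\Delta+4\mathcal D/t_0$, which proves~\eqref{eq:loss}.

(\emph{Key length}) Let $\tau_0=\min\{\tau,1\}$. By (a) and passage to subsequences, we may assume that $\tau_0$ is bounded away from zero. Define $\Sigma(X)=\sum_i\int(2T-t)\,\dd X_i(t)$, so that $\mathcal D=\Sigma(A)-\Sigma(X)$. For Poisson flows, $\Sigma$ has variance $\frac73\lambda MT^3\le3MT^3$. Call a value of $\Sigma$ \emph{typical} if it is within $c_0\sqrt{MT^3}$ of the Poisson mean, where $c_0=\sqrt{12/\omega}$. By Chebyshev's inequality, Poisson flows give an atypical value with probability at most $\omega/4$. Set
\[
t_0=\frac{32c_0}{\lambda\kappa\sqrt{\tau_0}},\qquad \delta=\frac{\lambda\kappa}{1168\,t_0^2}.
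\]
Then $t_0\ge1$ is bounded, and $\delta\le\kappa/2$ is a constant multiple of $\tau_0$.

Let $\mathcal E_1$ be the event that $\mathcal A$, \eqref{eq:SX}, \eqref{eq:SY}, and~\eqref{eq:loss} all hold. Then $\PP_1(\mathcal E_1)\ge\omega-o(1)$, and $S/M\le\bar k+o(1)$ on $\mathcal E_1$. Let $\mathcal E_2\subset\mathcal E_1$ require in addition that $\Sigma(X)$ and $\Sigma(A)$ be typical. Applying invisibility to the single event $\mathcal A\cap\{\Sigma(X)\text{ is typical}\}$, and noting that $A$ is Poisson under $H_1$, we get $\PP_1(\mathcal E_2)\ge\omega/2-o(1)$.

On $\mathcal E_2$ we have $\mathcal D\le2c_0\sqrt{MT^3}\le2c_0M\log M/\sqrt{\tau_0}$. With $\bar\Lambda=\Lambda_Y/(M\log M)$, \eqref{eq:Xk} and~\eqref{eq:loss} give
\[
\lambda\bar\Lambda\le292t_0^2\Big((\bar k-\bar\Lambda)^++\frac2{\log M}\Big)+\frac{\lambda\kappa}4 .
\]
If $\bar\Lambda>\kappa/2$, this implies $\bar\Lambda\le\bar k-\delta+o(1)$. If $\bar\Lambda\le\kappa/2$, the same bound follows from (a). By~\eqref{eq:SY}, $S/M\le\bar k-\delta+o(1)$ on $\mathcal E_2$. Therefore
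\begin{align*}
\zeta&\ge(1-\bar k)^+\,\PP_1(\mathcal E_1)+\big[(1-\bar k+\delta)^+-(1-\bar k)^+\big]\PP_1(\mathcal E_2)-o(1)\\
&\ge\frac\omega2(1-\bar k)^++\frac\omega2(1-\bar k+\delta)^+-o(1)\ \ge\ \omega\Big(1-\bar k+\frac\delta2\Big)-o(1).
\end{align*}
Hence $\bar k\ge\kappa+\delta/2-o(1)$, which proves (b).
\end{proof}

\begin{theorem}\label{th:main}
Consider Setting~1. Then $k^*(T,M)=(\kappa+o(1))M\log M$ if and only if $M=o(T^3/\log^2T)$.
\end{theorem}
\begin{proof}
If $\tau\to0$, Theorem~\ref{th:ach} applies for every $\eta>0$, and Theorem~\ref{th:conv}(a) matches it. Otherwise $\tau$ is bounded away from zero along a subsequence, and Theorem~\ref{th:conv}(b) gives $\limsup k^*/(M\log M)>\kappa$.
\end{proof}

\section{Extension to Heavy-Tailed Traffic}\label{sec:pareto}
Measured inter-packet delays are often heavy-tailed~\cite{pf}. This helps Alice, because a decoy can hide its delay inside one very long gap.

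\begin{theorem}\label{th:pareto}
Consider Setting R with $f(g)=\alpha(1+g)^{-\alpha-1}$ for $g>0$, where $1<\alpha<2$. If $M=o(T^{2+2/\alpha}/\log^{2+4/\alpha}T)$, then $k^*(T,M)\le(\kappa+o(1))M\log M$. Equality holds when all links have the same law.
\end{theorem}
\begin{proof}
\textbf{Construction}: Only the buffering rule changes. Let $G_0=(T/\log^2T)^{1/\alpha}$ and $a(g)=(1-|g/G_0-2|)^+$. In Phase~1, Alice lengthens each successive gap $g$ of a decoy by $d$ with probability $a(g)$, and stops at the first success. She gives up if there is none.

\textbf{Analysis}: Let $g_1,g_2,\dots$ be the output gaps. Put $b(g)=a(g-d)f(g-d)/f(g)$ and $\Psi_l=\prod_{i\le l}(1-a(g_i))$. Then $\ell_d=\sum_{l\le n_1}\Psi_{l-1}b(g_l)$, and telescoping gives
\[
\ell_d-1=\sum_{l\le n_1}\Psi_{l-1}\,(b-a)(g_l)-\Psi_{n_1}.
\]
Under $P_0$, both $a$ and $b$ have the same mean $\bar a=\Theta(G_0^{-\alpha})$, so the summands are orthogonal. On $[G_0,3G_0+R]$ we have $|a(g-d)-a(g)|\le R/G_0$ and $f(g-d)/f(g)=1+O(1/G_0)$, and elsewhere $a=b=0$. Thus $\EE_0(b-a)^2=O(G_0^{-2-\alpha})$. Since $\EE_0\Psi_l^2\le(1-\bar a)^l$,
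\[
\varphi=(1-\bar a)^{n_1}=e^{-\Omega(\log^2T)},\qquad
\chi\le\sqrt{O(G_0^{-2-\alpha})/\bar a}+\sqrt\varphi=O(1/G_0).
\]
The right-hand side of~\eqref{eq:tv} now tends to zero. Apart from~\eqref{eq:tv}, the proof of Theorem~\ref{th:ach} restricts $M$ only through $\log M=O(\log T)$, so it applies for every $\eta>0$. Theorem~\ref{th:conv}(a) gives the equality.
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{Number of flows for a given key}
Theorems~\ref{th:conv} and~\ref{th:main} can be restated in the form of~\cite[Theorem 1]{source} by solving $k=\kappa M\log M$ for $M$. In Setting~1, with a key of $k=k(T)\to\infty$ nats, the largest number of traceable flows is at most $(1+o(1))k/(\kappa\log k)$. This bound is attained if and only if $k=o(T^3/\log T)$.

\subsection{Meaning of the constant}
As $\epsilon,\zeta\to0$ we have $\kappa\to1$, and the key is to first order as long as a description of the pairing $\Pi$. Positive tolerances save key in two ways. Alice can leave some flows without a fingerprint, and with probability almost $2\epsilon$ she can mark all flows without trying to hide. The converse shows that no other first-order saving exists.

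\subsection{Source of the gain}
In~\cite{source}, every flow pays for its own backlog in Phase~1. Here only the decoys pay, and they form a fraction $O(\log M/T)$ of the flows. From then on, by~\eqref{eq:inv}, the flows that acquire a delay are exactly masked by those that shed one.

\subsection{Scope}
Reliability is required per flow, as in~\cite{source}. Willie has unlimited computing power, and Alice's private randomness is not counted as key. The public codebook has $e^k$ entries, so we make no claim of computational efficiency.

\section{Future Work}\label{sec:fw}
When $\tau$ tends to a small positive constant in Setting~1, Theorems~\ref{th:ach} and~\ref{th:conv} show that the excess of $k^*/(M\log M)$ over $\kappa$ is positive and that it vanishes as this constant tends to zero. We have not determined its order in $\tau$. Other open problems are the exact threshold for heavy-tailed traffic, links that drop packets, and explicit codebooks.

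\section{Conclusion}\label{sec:con}
For equal-rate Poisson flows and uniformly stable parallel $M/M/1$ queues of bounded service rate, invisible fingerprinting of $M\to\infty$ flows needs at least $(\kappa-o(1))M\log M$ nats of key. This length is attainable exactly when $M=o(T^3/\log^2T)$. The same length suffices in that range for renewal flows whose gaps have a density and a finite mean, on independent links with tight delays, and in a larger range for Pareto traffic of index between $1$ and $2$.

\appendices
\section{Setting 1 Satisfies~\eqref{eq:tight}}\label{ap:tight}
Let $Q_0$ be the number of main packets in the queue at time $0$, and let $\sigma_l$ be the sojourn time of the $l$th main arrival. With $x_0=0$, FIFO gives $x_{(l-Q_0)^+}\le y_l\le x_l+\sigma_l$. The variable $Q_0$ is independent of later arrivals and has mean at most $\bar\mu/s_0$. Hence $\EE[x_l-x_{(l-Q_0)^+}]\le\bar\mu/(\lambda s_0)$. Adding a main packet at time $0$ can only increase $\sigma_l$. It also produces the stationary queue as seen from a typical main arrival, in which the sojourn time of each main packet has mean $1/(\mu-\lambda-\lambda')\le1/s_0$. Thus $\EE|y_l-x_l|$ is uniformly bounded, and Markov's inequality gives~\eqref{eq:tight}.

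\section{Proof of Fact~\ref{f:steps}}\label{ap:steps}
(a) For a writing step, the map $(D,G,V)\mapsto(D+V-G,V,G)$ is an involution of the acceptance set. It preserves Lebesgue measure and the product $f(G)f(V)$, and $\pi$ is uniform on $(0,R]$. Extended by the identity, it therefore preserves $\pi\otimes f\otimes f$.

A mixing step conserves $s=G-D$. In the coordinates $(d,s)$, the law of $(D,G)$ is $\pi(\dd d)f(s+d)\,\dd s$. Accepted moves from $d$ to $d'$ have the measure $\pi(\dd d)\pi(\dd d')\min\{f(s+d),f(s+d')\}\,\dd s$. This is symmetric in $d$ and $d'$, so the law is preserved.

(b) Translation is continuous in $L^1$, so there is a $v_0>0$ with
\begin{equation}\label{eq:overlap}
\int\min\{f(g),f(g+v)\}\,\dd g\ge\tfrac12\qquad\text{for }|v|\le v_0 .
\end{equation}
Hence the transition kernel of the delay from $d$ is at least $\pi/2$ on $[d-v_0,d+v_0]$. Divide $[0,R]$ into $r=\lceil2R/v_0\rceil$ equal intervals, each of $\pi$-mass at least $(1-\theta)/r$. Points in equal or adjacent intervals are within $v_0$ of each other. The $r$-step kernel from any point is therefore at least $c_1\pi$, where $c_1=2^{-r}((1-\theta)/r)^{r-1}$. Since $\pi$ is invariant, the $rj$-step kernel is at least $(1-(1-c_1)^j)\pi$. Take $L'=rj$ with $(1-c_1)^j\le\theta$.

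\section{The Buffering Rule and Proof of~\eqref{eq:buffer}}\label{ap:buffer}
Take $r$ from Appendix~\ref{ap:steps}, and let $v=d/r\le v_0$ and $m=\lfloor n_1/(2r)\rfloor$. Alice uses $r$ consecutive segments of $2m$ gaps and adds the delay $v$ in each. In a segment she draws $s$ uniformly from $\{1,\dots,m\}$. At positions $s,\dots,s+m-1$ she lengthens the current gap $g$ by $v$ with probability $a(g)=\min\{1,f(g+v)/f(g)\}$, and she stops at the first success. She gives up if all $m$ attempts fail.

Put $b(g)=\min\{1,f(g-v)/f(g)\}$. Under $P_0$, $a$ and $b$ have the same mean $\bar a$, and $\bar a\ge\frac12$ by~\eqref{eq:overlap}. On success, the output gaps $g_1,\dots,g_{2m}$ of a segment have the $P_0$-density
\[
\ell=\sum_{j=0}^{m-1}\frac1m\sum_{s=1}^m\Psi_{s,j},\qquad
\Psi_{s,j}=b(g_{s+j})\prod_{i=s}^{s+j-1}(1-a(g_i)).
\]
We have $0\le\Psi_{s,j}\le1$ and $\EE_0\Psi_{s,j}\le2^{-j}$. Moreover, $\Psi_{s,j}$ and $\Psi_{s',j}$ are independent when $|s-s'|>j$. The average over $s$ thus has variance at most $(2j+1)2^{-j}/m$. Summing the standard deviations over $j$, and using $1-\EE_0\ell=(1-\bar a)^m\le2^{-m}$, we get $\|\ell-1\|=O(m^{-1/2})$ uniformly in $d$. Finally, $\ell_d$ is a product of $r$ independent copies of $\ell$. Hence $\|\ell_d-1\|\le(1+\|\ell-1\|)^r-1=O(T^{-1/2})$ and $\varphi\le r2^{-m}$.

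\section{Proof of~\eqref{eq:soft}}\label{ap:soft}
This is the standard argument of~\cite{hv,cuff}. Let $\varrho_W$ be the density of $X$ given a list $W$, with respect to $P^{\otimes M}$. Its mean over $W$ is $1$ at almost every point, and the density of $\widehat P$ is an average of $|\mathcal K|$ independent copies. Split $\varrho_W$ according to whether it exceeds $e^t$, and center both parts. The upper part contributes at most $2\PP(\sum_i\imath_i>t)$ to the expected $L^1$ distance. The lower part has second moment at most $e^t$ at each point, so it contributes at most $\sqrt{e^t/|\mathcal K|}$. Dividing by two gives~\eqref{eq:soft}.

\end{document}
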